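# The Replica Formula for Generalized Linear Regression with IID Row Prior: A Sharp Range for the Number of Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou and Yang predicted by the replica method the mutual information and the minimum mean square error (MMSE) for an $N\times M$ signal with independent identically distributed (IID) rows, observed through $L$ linear mixtures and a row-wise channel. Their calculation keeps $M$ fixed. We prove their mutual information formula for all $M=o(N)$ at bounded $L/N$, with error $O((M/N)^{1/32})$ per signal entry. We assume a real Gaussian measurement matrix, a fourth moment bound on the whitened rows, and a channel that is a random Lipschitz map of the whole row followed by Gaussian noise. Noisy scalar quantizers are covered by approximation. The formula also gives the MMSE matrix in trace norm under weak Gaussian side information, on average over its strength. The range is sharp for this class: when $M/N$ has a positive limit, the formula fails for an explicit prior and channel.

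## I. Introduction

We study the estimation of $X\in\mathbb R^{N\times M}$ from an observation $Y$ generated by
$$
\mathcal P(Y|Z)=\prod_{\ell=1}^L\mathcal P(y_\ell|z_\ell),\qquad Z=HX. \tag{1}
$$
Here $H\in\mathbb R^{L\times N}$ is known, the rows of $X$ are IID, and $y_\ell,z_\ell$ are the rows of $Y,Z$. Both the prior and the channel may couple all $M$ entries of a row. The model covers jointly sparse recovery, multi-antenna random access with quantized receivers, and two-layer neural networks with a known second layer. Zou and Yang [1] analyzed it with the heuristic replica method, letting $L,N\to\infty$ at fixed $M$. In applications, $M$ counts antennas, snapshots or hidden units, and the large-$M$ limit is often the one of interest [2]. We ask how large $M$ may be before the prediction breaks down.

For $M=1$, the predictions of [3], [4] were proved for linear channels in [5], [6], and the formula for nonlinear channels was proved in [7]. Aubin et al. [8] treated fixed $M$ and scalar outputs under an unproved regularity hypothesis, which they note can be circumvented by later methods. Growing $M$ has mainly been studied in spiked matrix models. There, Reeves [9] reached $M=O(N^c)$ for $c<1/20$ with bounded independent rows. Barbier, Ko and Rahman [10] proved a scalar formula for IID entries and $M=o(\sqrt{\log N})$, and its validity for all $M=o(N)$ is conjectured in [10], [11]. We know of no earlier proof of the formula for (1) with a general nonlinear row-wise channel and growing $M$.

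Our proof uses several existing ideas. Adding one measurement at a time and applying a conditional central limit theorem comes from [5], [12]. Order-preserving matrix paths, and the use of Itô calculus to control overlaps, come from [9], which builds on pointwise information identities such as [13]. Reading the formula as the solution of a Hamilton–Jacobi equation follows [14], [15]. The contributions are as follows.

- We prove a non-asymptotic version of the mutual information formula of [1] for Gaussian $H$. It is uniform over priors with a fourth moment bound and noisy Lipschitz channels. At bounded $L/N$, its error per entry vanishes whenever $M=o(N)$.
- Under the same assumptions, we determine the $M\times M$ MMSE matrix, on average over the strength of a Gaussian side observation.
- We show that the condition $M=o(N)$ cannot be weakened for this class.

Section II specifies the model and Section III states the results. Section IV computes the information carried by one measurement, and Section V sums these increments. Section VI treats quantized compressed sensing and the counterexample.

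**Notations.** $|\cdot|$ is the Euclidean norm. $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. Monotonicity of functions of matrices refers to the positive semidefinite order $\preceq$. $\mathbf I$ is the identity matrix. $I(\cdot\,;\cdot)$, $\mathcal H(\cdot)$ and $\mathcal D_{\rm KL}$ denote mutual information, differential entropy and relative entropy, in nats. Rows are written as column vectors. The constant $C$, and the constants in $O(\cdot)$ in Sections IV and V, depend only on the parameter $K$ below.

## II. Problem Formalization

### A. System Model

The rows $x_n$ of $X$ are IID copies of a vector $x\in\mathbb R^M$. The rows $h_\ell$ of $H$ are IID $\mathcal N(0,\mathbf I/N)$. We put $\alpha=L/N$ and observe
$$
y_\ell=f(X^{\rm T}h_\ell,a_\ell)+w_\ell\in\mathbb R^M,\qquad 1\le\ell\le L. \tag{2}
$$
The $w_\ell$ are IID $\mathcal N(0,\mathbf I)$, and the $a_\ell$ are IID copies of an unobserved channel state $a$ with arbitrary law. The families $(x_n),(h_\ell),(a_\ell),(w_\ell)$ are independent.

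**Assumption 1.** For some $K\ge1$,
$$
\mathbb E\,xx^{\rm T}=\mathbf I,\qquad \mathbb E|x|^4\le KM^2, \tag{3}
$$
$$
|f(z,a)-f(z',a)|^2\le K|z-z'|^2\ \text{ for all }z,z',a,\qquad \mathbb E|f(0,a)|^2<\infty. \tag{4}
$$

A general invertible second moment matrix $\Xi$ is handled by replacing $x$ with $\Xi^{-1/2}x$ and $f(z,a)$ with $f(\Xi^{1/2}z,a)$. Outputs of dimension less than $M$ are handled by padding $f$ with zeros. Both the prior and $f$ may depend on $N$. For instance, $x$ may be uniform on an exponentially large codebook.

### B. MMSE Estimator

For $R\succeq0$, let $Y_R=XR^{1/2}+G$, where $G$ is an independent standard Gaussian matrix. With $\hat X=\mathbb E[X|Y,Y_R,H]$, define
$$
\mathcal I(R)=\frac1NI(X;Y,Y_R|H),\qquad \mathsf{MMSE}(R)=\frac1N\mathbb E\,(X-\hat X)^{\rm T}(X-\hat X). \tag{5}
$$
The original problem is $R=0$.

We use the matrix I-MMSE relation [16], [9, Sec. 2]. It says that $\mathcal I$ is concave on $R\succeq0$, with gradient $\frac12\mathsf{MMSE}(R)$ continuous up to the boundary. In particular,
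$$
\mathcal I(R')\le\mathcal I(R)+\tfrac12\operatorname{Tr}\big[(R'-R)\,\mathsf{MMSE}(R)\big]. \tag{6}
$$
This holds with any observation of $X$ in place of $(Y,H)$. The MMSE matrix lies between $0$ and $\mathbf I$. It decreases when $R$ increases or when observations are added.

## III. Main Results

### A. Equivalent Single-Vector Channels

The prior enters the formula through
$$
\psi(S)=I(x;S^{1/2}x+\nu),\qquad \nu\sim\mathcal N(0,\mathbf I),\quad S\succeq0. \tag{7}
$$
We write $\mathsf{mmse}(S)$ for the MMSE matrix of this channel.

For $0\preceq D\preceq\mathbf I$, let $m\sim\mathcal N(0,\mathbf I-D)$, let $z\sim\mathcal N(m,D)$ given $m$, and let $y=f(z,a)+w$. The row-wise channel enters through
$$
\Psi(D)=I(z;y|m)=\mathcal H(y|m)-\mathcal H_0. \tag{8}
$$
Here $\mathcal H_0=\mathcal H(y|z)$ does not depend on $D$, because $z\sim\mathcal N(0,\mathbf I)$.

The replica symmetric formula is
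$$
\mathcal I_{\rm RS}(R)=\min_{0\preceq D\preceq\mathbf I}\ \sup_{S\succeq0}\Big\{\psi(S)-\tfrac12\operatorname{Tr}[(S-R)D]+\alpha\Psi(D)\Big\}. \tag{9}
$$
At $R=0$, the expression in braces is the real-valued form of the mutual information relation in [1, Sec. III-C], up to the normalization of $H$. Our $D$ and $S$ correspond to their $\mathbf A-\mathbf B$ and $\tilde{\mathbf B}$.

### B. Analytical Results

Put $\eta=(1+\alpha)^{17/16}(M/N)^{1/32}$.

**Proposition 1 (Replica formula).** Under Assumption 1, for all $L,N,M\ge1$ and all $R\succeq0$,
$$
|\mathcal I(R)-\mathcal I_{\rm RS}(R)|\le C\eta M. \tag{10}
$$
In particular, if $K$ and $\alpha$ are bounded and $M=o(N)$, then
$$
I(X;Y|H)=N\,\mathcal I_{\rm RS}(0)+o(NM).
$$

*Proof.* See Sections IV, V-A and V-B.

**Proposition 2 (MMSE matrix).** Let $D^\star(s)$ be any measurable choice of minimizer in (9) at $R=s\mathbf I$. Under Assumption 1,
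$$
\int_0^1\|\mathsf{MMSE}(s\mathbf I)-D^\star(s)\|_1\,ds\le C\sqrt\eta\,M. \tag{11}
$$
Moreover, $\operatorname{Tr}\mathsf{MMSE}(0)\ge\operatorname{Tr}D^\star(s)-C\eta M/s$ for every $s>0$.

*Proof.* See Section V-C.

**Remark 1.** If $\eta\to0$, then (11) provides strengths $s\to0$ along which the integrand is $o(M)$. Some side information is needed in general. If the prior is symmetric and $f$ is even in $z$, the posterior mean at $s=0$ is zero however informative the measurements are.

**Proposition 3 (Sharpness).** Let $N\to\infty$ with $L/N\to\alpha_0\in(0,\infty)$, $M$ even, and $M/N\to\beta\in(0,\infty]$. There are priors and channels satisfying Assumption 1 with $K=2$ for which
$$
\liminf\frac{\mathcal I(0)-\mathcal I_{\rm RS}(0)}{M}>0 .
$$

*Proof.* See Section VI-B.

### C. Discussion

Suppose that $f$ is smooth as in Lemma 2 below and that $R\succ0$. The first-order argument of Section V-B then shows that every minimizer in (9) satisfies
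$$
D=\mathsf{mmse}(S),\qquad S=R+2\alpha\nabla\Psi(D).
$$
These are the fixed point equations of [1], with side information. We do not need the fixed point to be unique, nor the overlap matrices to be simultaneously diagonalizable as assumed in [1].

Overlap concentration is usually deduced from concentration of the free energy [9], [17]. Here one row can change the free energy by order $M$, and the overlap has order $M^2$ entries, so that route loses powers of $M$. We instead apply the Efron–Stein inequality directly to a time integral of the overlap matrix (Lemma 4). For a nonlinear channel, this requires a modified system in which deleting a column of $H$ removes the dependence on the corresponding row of $X$. A second ingredient is a conditional central limit theorem for $o(N)$-dimensional projections of the posterior (Lemma 5). Finally, Section V uses concavity of $\Psi$ only between comparable matrices.

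The exponent $1/32$ is not optimized. Proposition 3 concerns the class as a whole, and particular models may obey the formula for larger $M$. We make no claim about the joint-law decoupling statement or the message passing algorithm of [1].

## IV. Analysis of One Measurement

### A. Preliminaries

Set
$$
\varepsilon=(1+\alpha)^{1/16}(M/N)^{1/32},\qquad \delta=\varepsilon^2 . \tag{12}
$$
Thus $(1+\alpha)\sqrt{M/N}=\varepsilon^{16}$ and $\eta=(1+\alpha)\varepsilon$.

One output carries at most $\frac12\mathbb E|f(z,a)-f(0,a)|^2\le KM/2$ nats about its input $z$. Hence both $\mathcal I(R)$ and $\mathcal I_{\rm RS}(R)$ lie in $[\psi(R),\psi(R)+\alpha KM/2]$. For the latter, take $S=R$ for the lower bound and $D=\mathsf{mmse}(R)$ for the upper bound. We may therefore assume that $\varepsilon$ is below a small constant depending on $K$. In particular, $2M\le N$ and $K/N\le\delta$. Put $\theta=\sqrt{1-\varepsilon^2}$.

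We use the inequalities
$$
\|A^{\rm T}B\|_1\le\|A\|_F\|B\|_F,\qquad \|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1 , \tag{13}
$$
the second for $A,B\succeq0$ [18]. For IID vectors $b_n\in\mathbb R^M$ with $\mathbb E|b_n|^4\le CM^2$, a second moment computation and $\|\cdot\|_1\le\sqrt M\|\cdot\|_F$ give
$$
\mathbb E\Big\|\frac1N\sum_nb_nb_n^{\rm T}-\mathbb E\,b_1b_1^{\rm T}\Big\|_1\le CM\sqrt{M/N}\le C\varepsilon^{16}M. \tag{14}
$$

The first lemma is a form of the Wasserstein continuity of entropy [19].

**Lemma 1.** Let $p,q\in\mathbb R^k$ be square integrable with $\mathbb E|p-q|^2\le r^2$. Let $w\sim\mathcal N(0,\mathbf I)$ be independent of $(p,q,\mathcal F)$, where $\mathcal F$ is a $\sigma$-field. Then
$$
|\mathcal H(p+w|\mathcal F)-\mathcal H(q+w|\mathcal F)|\le r\sqrt k+r^2/2 .
$$

*Proof.* See Appendix A.

Clip the entries of $f$ to $[-b,b]$ and convolve in $z$ with a Gaussian of width $1/b$. This preserves (4). By Lemma 1, the resulting $\mathcal I$ and $\Psi$ converge uniformly to the original ones as $b\to\infty$ at fixed $L,N,M$. So it suffices to prove Proposition 1 for $f$ as in the next lemma.

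**Lemma 2.** Suppose that $f$ and its $z$-derivatives of every order are bounded. There is a continuous nonincreasing map $\Gamma$ with $0\preceq\Gamma(D)\preceq K\mathbf I$ such that
$$
\Psi(D')-\Psi(D)=\frac12\int_0^1\operatorname{Tr}\big[\Gamma(D+v(D'-D))(D'-D)\big]\,dv. \tag{15}
$$

*Proof.* See Appendix B.

Consequently, $\Psi$ is nondecreasing and $(K/2)$-Lipschitz in trace norm. Moreover,
$$
\Psi(D')\le\Psi(D)+\tfrac12\operatorname{Tr}[\Gamma(D)(D'-D)]\quad\text{if }D'\succeq D\text{ or }D'\preceq D. \tag{16}
$$

### B. A Modified System

*Making the rows sub-Gaussian.* Reveal $v_n=\sqrt\varepsilon\,x_n+\nu_n$ for every $n$, with independent standard Gaussian $\nu_n$. Conditioning on these observations changes $\mathcal I(R)$ by at most $\varepsilon M/2$. Let $\bar x_n=\mathbb E[x_n|v_n]$, draw independent $\check x_n\sim\mathcal N(0,\mathbb E\,\bar x_n\bar x_n^{\rm T})$, and put
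$$
\tilde x_n=x_n-\bar x_n+\check x_n,\qquad o_n=(v_n,\check x_n).
$$
The vector $\tilde x_n$ is centered and satisfies (3) with $C$ in place of $K$. We have $x_n-\bar x_n=\varepsilon^{-1/2}(\mathbb E[\nu_n|v_n]-\nu_n)$. The Cauchy–Schwarz and Jensen inequalities therefore give
$$
\mathbb E\exp\langle b,\tilde x_n\rangle\le\exp(3|b|^2/\varepsilon),\qquad b\in\mathbb R^M. \tag{17}
$$

Let $\Pi$ be the projection onto a $2M$-dimensional subspace containing the columns of $\bar X$ and $\check X$. Take polar decompositions $\bar X=P_1(\bar X^{\rm T}\bar X)^{1/2}$ and $\check X=P_2(\check X^{\rm T}\check X)^{1/2}$, where $P_1,P_2$ have orthonormal columns in that subspace. Choose an orthogonal matrix $\Omega$ with $\Omega P_1=P_2$ that is the identity on the orthogonal complement. All these choices are made measurably in $o=(o_n)$.

By (13) and (14), $\mathbb E\|\Omega\bar X-\check X\|_F^2\le C\varepsilon^{16}NM$. Given $o$, the rows of $X-\bar X$ are independent and centered. Since $\sum_n\Pi_{nn}^2\le2M$,
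$$
\mathbb E\|(\Omega-\mathbf I)(X-\bar X)\|_F^2\le4\sum_n\mathbb E\,\Pi_{nn}|x_n-\bar x_n|^2\le C\sqrt{M}\sqrt{NM^2}.
$$
It follows that
$$
\mathbb E\|\Omega X-\tilde X\|_F^2\le C\varepsilon^{16}NM. \tag{18}
$$

*Fixing the law of the channel input.* Put $\Sigma(\tilde X)=\mathbf I-\theta^2\tilde X^{\rm T}\tilde X/N$. Call $\tilde X$ *good* if $\Sigma(\tilde X)\succeq\varepsilon^2\mathbf I/2$, and *bad* otherwise.

We use the following bound [20, Thm. 4.6.1]. For independent centered isotropic rows of sub-Gaussian norm at most $\gamma$, with probability at least $1-2e^{-t^2}$,
$$
\|\tilde X^{\rm T}\tilde X/N-\mathbf I\|\le\gamma^2\max(d,d^2),\qquad d=C(\sqrt M+t)/\sqrt N.
$$
By (17), $\gamma^2\le C/\varepsilon$. For $t=N^{1/4}$ the right side is at most $C\varepsilon^7\le\varepsilon^2/2$. Hence
$$
\mathbb P(\tilde X\text{ is bad})\le2e^{-\sqrt N}\le CN^{-4}. \tag{19}
$$

With independent unobserved $g_\ell\sim\mathcal N(0,\mathbf I)$, define
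$$
u_\ell=\begin{cases}\theta\tilde X^{\rm T}h_\ell+\Sigma(\tilde X)^{1/2}g_\ell,&\tilde X\text{ good},\\ g_\ell,&\tilde X\text{ bad},\end{cases}\qquad \tilde y_\ell=f(u_\ell,a_\ell)+w_\ell. \tag{20}
$$
Given $\tilde X$, the vector $u_\ell$ is exactly $\mathcal N(0,\mathbf I)$. By (13), (14) and (19),
$$
\mathbb E|u_\ell-\theta\tilde X^{\rm T}h_\ell-\varepsilon g_\ell|^2\le C\varepsilon^{16}M,\qquad \mathbb E|u_\ell-\tilde X^{\rm T}h_\ell|^2\le C\varepsilon^2M. \tag{21}
$$

For $0\le\ell\le L$, define
$$
J_\ell(R)=\frac1NI(\tilde X;\tilde y_1,\dots,\tilde y_\ell,\tilde XR^{1/2}+G\,|\,H,o),
$$
and let $D_\ell(R)$ be the corresponding MMSE matrix. Then
$$
|\mathcal I(R)-J_L(R)|\le C\eta M,\qquad |J_0(R)-\psi(R)|\le\varepsilon M/2. \tag{22}
$$

To see the first bound, note that $H\Omega$ has the law of $H$ and is independent of $(X,o)$. We may thus replace $H$ by $H\Omega$ in (2). Given $o$, knowing $H\Omega$ is the same as knowing $H$, and $X-\tilde X$ is known. By (18) and (21), the channel inputs $H\Omega X$ and $(u_\ell)$ differ by at most $C\varepsilon^2LM$ in mean square. Write the information in the outputs as a difference of two conditional entropies, and apply Lemma 1 to each with $k=LM$. The second bound follows from $J_0(R)=\psi(R+\varepsilon\mathbf I)-\psi(\varepsilon\mathbf I)$.

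From here to the end of Section V-B, we work in the modified system and omit the tildes.

### C. Two Filtering Estimates

Let $\Theta$ be a collection of random variables that determines $X$ and an observation $\mathsf O$. Let $V_t=tX+B_t$ for $0\le t\le1$, where $B$ is an $N\times M$ matrix of standard Brownian motions independent of $\Theta$. Put
$$
\mathcal F_t=\sigma(\mathsf O,V_s:s\le t),\qquad \hat X_t=\mathbb E[X|\mathcal F_t],\qquad \xi_t=X-\hat X_t.
$$

**Lemma 3.**

(a) For every $\mathcal F_t$-progressive matrix process $A_t$ with $N$ rows,
$$
\mathbb E\Big\|\int_0^1A_t^{\rm T}\xi_t\,dt\Big\|_F^2\le4M\int_0^1\mathbb E\|A_t\|_F^2\,dt.
$$

(b) Let $\mathbb P'$ be a law of $(\Theta,V)$ equivalent to the true law $\mathbb P$. Suppose that, under $\mathbb P'$, $V_t-tX'$ is a standard Brownian matrix independent of $\Theta$, where $X'$ is a square integrable function of $\Theta$. Put
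$$
\hat X_t'=\mathbb E'[X'|\mathcal F_t],\qquad \Delta_t=\hat X_t-\hat X'_t,\qquad \imath=\log\frac{d\mathbb P}{d\mathbb P'}.
$$
Then, with $\imath_+=\max(\imath,0)$,
$$
\mathbb E\Big(\int_0^1\|\Delta_t\|_F^2\,dt\Big)^2\le C(1+\mathbb E\,\imath_+^2).
$$

*Proof.* See Appendix C.

Fix $\ell<L$ and $R\succeq0$ for the rest of this section, and take
$$
\Theta=\big(X,o,G,(h_j,u_j,a_j,w_j)_{j\le\ell}\big),\qquad \mathsf O=\big(o,XR^{1/2}+G,(h_j,y_j)_{j\le\ell}\big).
$$
The two Gaussian observations of $X$ combine into one of strength $R+t\mathbf I$. Therefore
$$
D(t):=\frac1N\mathbb E\,\xi_t^{\rm T}\xi_t=D_\ell(R+t\mathbf I).
$$

### D. Concentration of the Overlap

**Lemma 4.** For every interval $\mathcal T\subset[0,1]$, the matrix $\mathsf F=\int_{\mathcal T}\xi_t^{\rm T}\xi_t\,dt$ satisfies
$$
\mathbb E\|\mathsf F-\mathbb E\mathsf F\|_F^2\le C(1+\alpha)^2\varepsilon^{-4}NM^2.
$$

*Proof.* We use the Efron–Stein inequality [21] in the following form. If $F$ is a function of independent variables and $F_i$ does not depend on the $i$-th one, then $\mathbb E\|F-\mathbb EF\|_F^2\le\sum_i\mathbb E\|F-F_i\|_F^2$.

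For $\mathbb P'$ as in Lemma 3(b), put $\mathsf F'=\int_{\mathcal T}(X-\hat X_t')^{\rm T}(X-\hat X_t')\,dt$. Then
$$
\mathsf F'-\mathsf F=\int_{\mathcal T}(\Delta_t^{\rm T}\Delta_t+\Delta_t^{\rm T}\xi_t+\xi_t^{\rm T}\Delta_t)\,dt .
$$
The two parts of Lemma 3 give
$$
\mathbb E\|\mathsf F'-\mathsf F\|_F^2\le C(M^2+\mathbb E\,\imath_+^2). \tag{23}
$$
Let $\mathcal R_n$ consist of the $n$-th rows of $X,o,G,V$. These tuples are independent. Write $\mathcal R=(\mathcal R_n)$.

*Step 1: removing measurement $j$.* Let $\mathbb P'$ make $u_j$ an independent $\mathcal N(0,\mathbf I)$ vector, and take $X'=X$. Then $\hat X'$, and hence $\mathsf F'$, does not depend on $(h_j,y_j)$. Also,
$$
\imath\le\tfrac M2\log(2/\varepsilon^2)+\tfrac12|u_j|^2 .
$$
Given $\mathcal R$, the tuples $(h_j,u_j,a_j,w_j)$ are independent. So Efron–Stein and (23) give
$$
\mathbb E\|\mathsf F-\mathbb E[\mathsf F|\mathcal R]\|_F^2\le C\varepsilon^{-2}LM^2. \tag{24}
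$$

*Step 2: removing row $n$.* Let $X'$ be $X$ with row $n$ set to zero. Let $\mathbb P'$ generate $V$ and the inputs (20) from $X'$ in place of $X$. Under $\mathbb P'$, the tuple $\mathcal R_n$ and column $n$ of $H$ are independent of all remaining variables. So $\hat X'$ does not depend on them, and its $n$-th row is zero. Here
$$
\imath=\sum_{j\le\ell}\log\frac{p(u_j|X,h_j)}{p(u_j|X',h_j)}+\langle x_n,(B_1)_n\rangle+\frac{|x_n|^2}2 ,
$$
where $(B_1)_n$ is the $n$-th row of $B_1$.

Suppose that $X$ is good. Then $X'$ is good, and $\Sigma(X')=\Sigma(X)+\theta^2x_nx_n^{\rm T}/N$. Put
$$
c=\frac{\theta^2}{N}x_n^{\rm T}\Sigma(X)^{-1}x_n\le\frac{2|x_n|^2}{\varepsilon^2N}.
$$
After whitening by $\Sigma(X)^{-1/2}$, the two Gaussian laws differ in one direction only. Given $X$, the summands are independent and distributed as
$$
\frac12\log(1+c)+\frac{(\sqrt c\,\gamma_1+\gamma_2)^2}{2(1+c)}-\frac{\gamma_2^2}2 ,
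$$
with $\gamma_1,\gamma_2$ independent standard normals. Each has mean in $[0,c/2]$ and variance $c/(1+c)$. The sum thus has conditional second moment at most $(Lc)^2+Lc$.

Suppose instead that $X$ is bad. If $X'$ is also bad, the summands vanish. Otherwise each is at most $\varepsilon^{-2}|u_j-\theta X'^{\rm T}h_j|^2$, and this vector is centered Gaussian with covariance at most $2\mathbf I$ given $X$. Combining the cases with (19),
$$
\mathbb E\,\imath_+^2\le C(1+\alpha)^2\varepsilon^{-4}M^2.
$$
Define
$$
\mathsf F^{(n)}=\int_{\mathcal T}(X'-\hat X'_t)^{\rm T}(X'-\hat X'_t)\,dt=\mathsf F'-|\mathcal T|\,x_nx_n^{\rm T}.
$$
By (23),
$$
\mathbb E\|\mathsf F-\mathsf F^{(n)}\|_F^2\le C(1+\alpha)^2\varepsilon^{-4}M^2. \tag{25}
$$

*Step 3: the conditional mean of $\mathsf F^{(n)}$.* The matrix $\mathsf F^{(n)}$ is a function of $(\mathcal R_i)_{i\ne n}$ and of $(h_j^-,u_j,a_j,w_j)_{j\le\ell}$, where $h_j^-$ omits entry $n$ of $h_j$. Given $\mathcal R$ with $X$ good, the pair $(h_j^-,u_j)$ is centered Gaussian. Its marginal covariances are $\mathbf I/N$ and $\mathbf I$, and $\mathbb E[h_{ji}u_j|\mathcal R]=\theta x_i/N$ for $i\neq n$. This law does not involve $x_n$, and it is the same under $\mathbb P'$. Hence, when $X$ is good,
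$$
\mathbb E[\mathsf F^{(n)}|\mathcal R]=k_n:=\mathbb E'[\mathsf F^{(n)}|(\mathcal R_i)_{i\ne n}].
$$
By (17), both $\mathbb E\|\mathsf F\|_F^4$ and $\mathbb E\|k_n\|_F^4$ are at most $C\,\mathbb E\|X\|_F^8\le C(NM/\varepsilon)^4$. Using (25) on the good event and (19) on its complement,
$$
\mathbb E\|\mathbb E[\mathsf F|\mathcal R]-k_n\|_F^2\le C(1+\alpha)^2\varepsilon^{-4}M^2.
$$
Apply Efron–Stein to $\mathbb E[\mathsf F|\mathcal R]$ and add (24). ∎

We now pass to a fixed time. Split $[0,\delta]$ into $\lceil\varepsilon^{-8}\rceil$ equal intervals. Since $\operatorname{Tr}D(t)$ is nonincreasing with values in $[0,M]$, it drops by at most $\varepsilon^8M$ on one of them. Call that interval $\mathcal T$. Its length is at least $\varepsilon^{10}/2$, and for $s,t\in\mathcal T$,
$$
\mathbb E\|\hat X_s-\hat X_t\|_F^2=N|\operatorname{Tr}D(s)-\operatorname{Tr}D(t)|\le\varepsilon^8NM .
$$

By (13), each of $\xi_t^{\rm T}\xi_t/N-D(t)$ and $\hat X_t^{\rm T}\xi_t/N$ differs from its average over $\mathcal T$ by at most $C\varepsilon^4M$ in expected trace norm. By Lemmas 4 and 3(a), the two averages have expected trace norm at most
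$$
C\varepsilon^{-10}\cdot\varepsilon^{-2}(1+\alpha)M\sqrt{M/N}=C\varepsilon^4M .
$$
Expanding $X^{\rm T}X=(\hat X_t+\xi_t)^{\rm T}(\hat X_t+\xi_t)$ and using (14), we obtain, for every $t\in\mathcal T$,
$$
\mathbb E\Big\|\frac{\xi_t^{\rm T}\xi_t}N-D(t)\Big\|_1+\mathbb E\Big\|\frac{\hat X_t^{\rm T}\hat X_t}N-(\mathbf I-D(t))\Big\|_1\le C\varepsilon^4M. \tag{26}
$$

### E. Information Carried by a New Row

Write $(h,g,u,a,w,y)$ for the variables of measurement $\ell+1$. Put
$$
U=\theta X^{\rm T}h+\varepsilon g,\qquad U_t=U-\theta\hat X_t^{\rm T}h=\theta\xi_t^{\rm T}h+\varepsilon g,\qquad D^\varepsilon(t)=\theta^2D(t)+\varepsilon^2\mathbf I.
$$

**Lemma 5.** There is $t\in\mathcal T$ such that
$$
\mathbb E\,\mathcal D_{\rm KL}\big(\mathcal P_{U_t|\mathcal F_t,h}\,\big\|\,\mathcal N(0,D^\varepsilon(t))\big)\le C\varepsilon^2M.
$$

*Proof.* Let $p_t(\cdot|h)$ be the density of $U_t$ given $(\mathcal F_t,h)$, and let $\mathcal F_t^+=\sigma(\mathcal F_t,h,U)$. Differentiating the Gaussian kernel gives
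$$
\nabla_h\log p_t(U_t|h)=\frac\theta\varepsilon\,\mathbb E[\xi_tg|\mathcal F_t^+].
$$
The Gaussian logarithmic Sobolev inequality [21] states that, for positive $p$ and $h\sim\mathcal N(0,\mathbf I/N)$,
$$
\mathbb E\Big[p(h)\log\frac{p(h)}{\mathbb Ep(h)}\Big]\le\frac1{2N}\mathbb E\frac{|\nabla p(h)|^2}{p(h)} .
$$
Apply it to $p_t(b|\cdot)$ and integrate over $b$. This yields
$$
I(U_t;h|\mathcal F_t)\le\frac1{2N\varepsilon^2}\,\mathbb E\big|\mathbb E[\xi_tg|\mathcal F_t^+]\big|^2. \tag{27}
$$

Put $\hat X_t^+=\mathbb E[X|\mathcal F_t^+]$, $\xi_t^+=X-\hat X_t^+$ and $A_t=\mathbb E[\xi_t^+g|\mathcal F_t^+]\in\mathbb R^N$. Then
$$
\mathbb E[\xi_tg|\mathcal F_t^+]=A_t+(\hat X_t^+-\hat X_t)\,\mathbb E[g|\mathcal F_t^+].
$$
We use Lemma 3 with $(h,U)$ added to $\Theta$ and $\mathsf O$. By part (a),
$$
\int_0^1\mathbb E|A_t|^2dt=\mathbb E\Big[\Big(\int_0^1A_t^{\rm T}\xi_t^+dt\Big)g\Big]\le2M\Big(\int_0^1\mathbb E|A_t|^2dt\Big)^{1/2}.
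$$
The left side is finite, so it is at most $4M^2$.

For the second term, let $\mathbb P'$ make $U$ an independent $\mathcal N(0,\varepsilon^2\mathbf I)$ vector. The posterior mean under $\mathbb P'$ is then $\hat X_t$, and $\imath\le|U|^2/(2\varepsilon^2)$. Since $\mathbb E|U|^4\le CM^2$, part (b) and Cauchy–Schwarz give
$$
\int_0^1\mathbb E\big|(\hat X_t^+-\hat X_t)\mathbb E[g|\mathcal F_t^+]\big|^2dt\le\mathbb E\Big[|g|^2\int_0^1\|\hat X_t^+-\hat X_t\|_F^2dt\Big]\le\frac{CM^2}{\varepsilon^2}.
$$
By (27), $\int_0^1I(U_t;h|\mathcal F_t)\,dt\le CM^2/(N\varepsilon^4)\le C\varepsilon^{28}M$. Hence $I(U_t;h|\mathcal F_t)\le C\varepsilon^{18}M$ for some $t\in\mathcal T$.

The divergence in the lemma equals
$$
I(U_t;h|\mathcal F_t)+\mathbb E\,\mathcal D_{\rm KL}\big(\mathcal P_{U_t|\mathcal F_t}\,\big\|\,\mathcal N(0,D^\varepsilon(t))\big).
$$
Given $(X,\mathcal F_t)$, the vector $U_t$ is centered Gaussian with covariance $\hat D=\theta^2\xi_t^{\rm T}\xi_t/N+\varepsilon^2\mathbf I$, and $\mathbb E\hat D=D^\varepsilon(t)$. By convexity of relative entropy and (26), the second term is at most
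$$
\tfrac12\mathbb E\big[\log\det D^\varepsilon(t)-\log\det\hat D\big]\le\frac{\mathbb E\|\hat D-D^\varepsilon(t)\|_1}{2\varepsilon^2}\le C\varepsilon^2M.\qquad∎
$$

Define the increment $\kappa_\ell(R)=N\big(J_{\ell+1}(R)-J_\ell(R)\big)$.

**Lemma 6.** For all $\ell<L$ and $R\succeq0$,
$$
\kappa_\ell(R+\delta\mathbf I)\le\Psi(D_\ell(R))+C\varepsilon M, \tag{28}
$$
$$
\kappa_\ell(R)\ge\Psi(D_\ell(R+\delta\mathbf I))-C\varepsilon M. \tag{29}
$$

*Proof.* Take $t$ from Lemma 5. By the chain rule,
$$
\kappa_\ell(R+t\mathbf I)=\mathcal H(y|\mathcal F_t,h)-\mathcal H(y|X,h).
$$

Talagrand's inequality [21] says that the squared quadratic Wasserstein distance to a Gaussian with covariance at most $\mathbf I$ is at most twice the relative entropy. By Lemma 5, we can therefore construct $b\sim\mathcal N(0,D^\varepsilon(t))$, independent of $(\mathcal F_t,h)$, with $\mathbb E|U_t-b|^2\le C\varepsilon^2M$. We keep $(a,w)$ independent of all these variables. For $m\in\mathbb R^M$, put $e(m)=\mathcal H(f(m+b,a)+w)$. Lemma 1 and (21) give
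$$
\mathcal H(y|\mathcal F_t,h)=\mathbb E\,e(\theta\hat X_t^{\rm T}h)+O(\varepsilon M).
$$
Given $\mathcal F_t$, the vector $\theta\hat X_t^{\rm T}h$ is $\mathcal N(0,\theta^2\hat X_t^{\rm T}\hat X_t/N)$. Also, $\theta^2(\mathbf I-D(t))=\mathbf I-D^\varepsilon(t)$. By (13) and (26), this vector can be coupled to $m\sim\mathcal N(0,\mathbf I-D^\varepsilon(t))$ with mean square error $C\varepsilon^4M$. A second use of Lemma 1 gives
$$
\mathcal H(y|\mathcal F_t,h)=\Psi(D^\varepsilon(t))+\mathcal H_0+O(\varepsilon M).
$$

Next, by (21) and Lemma 1, both $\mathcal H(y|X,h)$ and $\mathcal H(y|X,h,g)$ are within $C\varepsilon M$ of $\mathcal H(f(X^{\rm T}h,a)+w|X,h)$. Since $u\sim\mathcal N(0,\mathbf I)$, we have $\mathcal H(y|X,h,g)=\mathcal H_0$. Finally, $\|D^\varepsilon(t)-D(t)\|_1\le\varepsilon^2M$. Therefore
$$
\kappa_\ell(R+t\mathbf I)=\Psi(D_\ell(R+t\mathbf I))+O(\varepsilon M).
$$
The function $\Psi\circ D_\ell$ is nonincreasing. So is $\kappa_\ell$, whose gradient is $\frac N2(D_{\ell+1}-D_\ell)\preceq0$. Since $0\le t\le\delta$, both claims follow. ∎

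## V. Evaluation of Mutual Information and MMSE

For $0\preceq D\preceq\mathbf I$, define the convex, lower semicontinuous function
$$
J_\ell^*(D)=\sup_{S\succeq0}\big\{J_\ell(S)-\tfrac12\operatorname{Tr}(SD)\big\}.
$$
By (6),
$$
J_\ell^*(D_\ell(S))=J_\ell(S)-\tfrac12\operatorname{Tr}[SD_\ell(S)]. \tag{30}
$$
In view of (22), Proposition 1 follows once we show that $J_L(R)$ is within $C\eta M$ of
$$
\Phi=\min_{0\preceq D\preceq\mathbf I}\big\{J_0^*(D)+\tfrac12\operatorname{Tr}(RD)+\alpha\Psi(D)\big\}.
$$

### A. Upper Bound

Let $D_*$ attain $\Phi$, and put $\bar\Gamma(D)=\int_0^1\Gamma(D_*+v(D-D_*))\,dv$. This map is nonincreasing, lies between $0$ and $K\mathbf I$, and satisfies
$$
\Psi(D)=\Psi(D_*)+\tfrac12\operatorname{Tr}[\bar\Gamma(D)(D-D_*)]. \tag{31}
$$
Let $k=\lceil1/\varepsilon\rceil$. For $1\le i\le k+1$, define a path backward in $\ell$ by
$$
R_L^i=R+2i\delta\mathbf I,\qquad D_\ell^i=D_\ell(R_{\ell+1}^i-\delta\mathbf I),\qquad R_\ell^i=R_{\ell+1}^i+\frac1N\bar\Gamma(D_\ell^i).
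$$
The composition $\bar\Gamma\circ D_\ell$ is nondecreasing. By induction, $R_\ell^{i+1}\succeq R_\ell^i+2\delta\mathbf I$ for every $\ell$. Since $K/N\le\delta$, this gives $R_\ell^i\preceq R_{\ell+1}^{i+1}-\delta\mathbf I$. Hence
$$
D_\ell(R_\ell^i)\succeq D_\ell^{i+1},\qquad D_\ell^i\succeq D_\ell^{i+1}.
$$

By (28), then (6), and then (31),
$$
\begin{aligned}
N\big[J_{\ell+1}(R_{\ell+1}^i)-J_\ell(R_\ell^i)\big]
&\le\Psi(D_\ell^i)-\tfrac12\operatorname{Tr}[\bar\Gamma(D_\ell^i)D_\ell^{i+1}]+C\varepsilon M\\
&\le\Psi(D_*)-\tfrac12\operatorname{Tr}[\bar\Gamma(D_\ell^i)D_*]+\tfrac K2\operatorname{Tr}(D_\ell^i-D_\ell^{i+1})+C\varepsilon M.
\end{aligned}
$$
Sum over $\ell$, using $N^{-1}\sum_\ell\bar\Gamma(D_\ell^i)=R_0^i-R_L^i$ and the definition of $J_0^*(D_*)$. We obtain
$$
J_L(R)\le J_L(R_L^i)\le\Phi+i\delta M+C\alpha\varepsilon M+\frac K{2N}\sum_{\ell<L}\operatorname{Tr}(D_\ell^i-D_\ell^{i+1}).
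$$
Now average over $1\le i\le k$. The last term telescopes, and its average is at most $\alpha KM/(2k)$. Thus $J_L(R)\le\Phi+C\eta M$.

### B. Lower Bound

We add a small concave penalty, which keeps the minimizer away from jumps of the MMSE matrix. Define
$$
\Lambda_\ell(D)=\frac{L-\ell}N\Psi(D)+\tfrac12\operatorname{Tr}(RD)+\varepsilon\Big(3\operatorname{Tr}D-\frac{(\operatorname{Tr}D)^2}M\Big),
$$
$$
\Phi_\ell=\min_{0\preceq D\preceq\mathbf I}\{J_\ell^*(D)+\Lambda_\ell(D)\}.
$$
The penalty lies in $[0,2\varepsilon M]$, so $\Phi_0\ge\Phi$. Taking $D=D_L(R)$ and using (30) gives $\Phi_L\le J_L(R)+2\varepsilon M$. It remains to prove
$$
\Phi_\ell-\Phi_{\ell+1}\le C\varepsilon M/N. \tag{32}
$$

Let $\bar D$ attain $\Phi_{\ell+1}$, and put
$$
S=2\nabla\Lambda_{\ell+1}(\bar D)=\frac{L-\ell-1}N\Gamma(\bar D)+R+2\varepsilon\Big(3-\frac{2\operatorname{Tr}\bar D}M\Big)\mathbf I\succ0.
$$
Differentiate $\Lambda_{\ell+1}$ along the segment from $\bar D$ to any $D$. Minimality of $\bar D$ and convexity of $J_{\ell+1}^*$ give
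$$
J_{\ell+1}^*(D)+\tfrac12\operatorname{Tr}(SD)\ge J_{\ell+1}^*(\bar D)+\tfrac12\operatorname{Tr}(S\bar D).
$$
For $D=D_{\ell+1}(S)$, the left side is $J_{\ell+1}(S)$. So $S$ attains the supremum defining $J_{\ell+1}^*(\bar D)$. Since $S\succ0$, the gradient vanishes there, and $\bar D=D_{\ell+1}(S)$.

By (16), every $D$ comparable with $\bar D$ satisfies
$$
\Lambda_{\ell+1}(D)\le\Lambda_{\ell+1}(\bar D)+\tfrac12\operatorname{Tr}[S(D-\bar D)]-\frac\varepsilon M\big(\operatorname{Tr}(D-\bar D)\big)^2. \tag{33}
$$
We apply this to
$$
D^-=D_{\ell+1}(S+\delta\mathbf I)\ \preceq\ \bar D\ \preceq\ D^+=D_\ell(S).
$$
Put $p=\operatorname{Tr}(\bar D-D^-)$ and $q=\operatorname{Tr}(D^+-\bar D)$.

By (30) and (6),
$$
J_{\ell+1}^*(D^-)\le J_{\ell+1}(S)-\tfrac12\operatorname{Tr}(SD^-)+\delta p/2.
$$
Use $D^-$ as a competitor for $\Phi_{\ell+1}$. With (33), this gives $0\le\delta p/2-\varepsilon p^2/M$, so $p\le\varepsilon M/2$.

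Next use $D^+$ as a competitor for $\Phi_\ell$. By (30) and (33),
$$
\Phi_\ell\le\Phi_{\ell+1}+\frac{\Psi(D^+)-\kappa_\ell(S)}N-\frac{\varepsilon q^2}M.
$$
Since $D_\ell(S+\delta\mathbf I)\succeq D^-$, (29) gives $\kappa_\ell(S)\ge\Psi(D^-)-C\varepsilon M$. Also, $\Psi(D^+)-\Psi(D^-)\le K(p+q)/2$. Hence
$$
\Phi_\ell-\Phi_{\ell+1}\le\frac{C\varepsilon M}N+\frac{Kq}{2N}-\frac{\varepsilon q^2}M\le\frac{C\varepsilon M}N+\frac{K^2M}{16\varepsilon N^2}.
$$
As $1/N\le\varepsilon^2$, this proves (32), and with it Proposition 1. ∎

### C. MMSE Matrix

We return to the original system. Let $\zeta=C\eta$, so that $|\mathcal I-\mathcal I_{\rm RS}|\le\zeta M$. Using $D^\star(s)$ as a competitor in (9) shows that, for every $R\succeq0$,
$$
\mathcal I(R)-\mathcal I(s\mathbf I)\le\tfrac12\operatorname{Tr}[(R-s\mathbf I)D^\star(s)]+2\zeta M. \tag{34}
$$
Take $R=0$ and use $\mathcal I(s\mathbf I)-\mathcal I(0)\le\frac s2\operatorname{Tr}\mathsf{MMSE}(0)$. This gives the last claim of Proposition 2.

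The integrand in (11) is at most $M$, so we may assume $r:=\sqrt\zeta<1$. For $s\ge r$, put
$$
\omega(s)=\operatorname{Tr}\mathsf{MMSE}((s-r)\mathbf I)-\operatorname{Tr}\mathsf{MMSE}((s+r)\mathbf I).
$$
Let $T$ be symmetric with $\|T\|\le1$. By monotonicity, $\mathsf{MMSE}(s\mathbf I+rT)$ and $\mathsf{MMSE}(s\mathbf I)$ differ by at most $2\omega(s)$ in trace norm. By (6),
$$
\mathcal I(s\mathbf I+rT)-\mathcal I(s\mathbf I)\ge\tfrac r2\operatorname{Tr}[T\,\mathsf{MMSE}(s\mathbf I+rT)].
$$
Combine this with (34) and maximize over $T$:
$$
\|\mathsf{MMSE}(s\mathbf I)-D^\star(s)\|_1\le4\zeta M/r+2\omega(s).
$$
Finally, $\int_r^1\omega(s)\,ds\le2rM$, and the range $s<r$ contributes at most $rM$. This proves (11). ∎

## VI. Examples

### A. Quantized Compressed Sensing

The main example in [1] is $Y=\mathsf Q(HX+W)$. Here $W$ has IID rows $\mathcal N(0,\Sigma_w)$, and $\mathsf Q$ reports which of $q$ intervals contains each entry. Let $\Xi=\mathbb E\,xx^{\rm T}$. We express (5) and (7)–(9) in terms of the whitened row $\Xi^{-1/2}x$, and set $\Psi(D)=I(z;y|m)$ for this discrete channel.

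**Proposition 4.** Suppose that
$$
0\prec\Xi\preceq K\mathbf I,\qquad \mathbb E(x^{\rm T}\Xi^{-1}x)^2\le KM^2,\qquad q\le K,\qquad \min_j(\Sigma_w)_{jj}\ge1/K.
$$
If $K$ and $\alpha$ are bounded and $M=o(N)$, then the left sides of (10) and (11) are $o(M)$, uniformly in $R$.

*Proof.* Label the intervals $1,\dots,q$. Obtain $\mathsf Q_b$ by replacing each jump of $\mathsf Q$ with a linear ramp of width $b^{-3}$. With $a\sim\mathcal N(0,\Sigma_w)$, compare the three channels
$$
y=\mathsf Q(\Xi^{1/2}z+a),\qquad y'=by+w,\qquad y''=b\,\mathsf Q_b(\Xi^{1/2}z+a)+w.
$$
Rounding $y'/b$ recovers each entry of $y$ with error probability at most $2e^{-b^2/8}$. By Fano's inequality, passing from $y$ to $y'$ loses at most $c_bM$ nats per row, where $c_b\to0$ as $b\to\infty$.

Each entry of $a$ has density at most $\sqrt K$, so $\mathbb E|y'-y''|^2\le CM/b$ for every input. By Lemma 1, passing from $y'$ to $y''$ changes the information by at most $CM/\sqrt b$ per row.

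These estimates apply to both $\mathcal I$ and $\Psi$, uniformly in $R$ and $D$. For fixed $b$, the channel $y''$ satisfies (4) with a constant independent of the dimensions. Apply Proposition 1, and then let $b\to\infty$. Section V-C uses only the resulting uniform bound and the I-MMSE relation, so the claim about (11) follows as well. ∎

The correlated Bernoulli–Gaussian prior $\rho\,\mathcal N(0,\Sigma_x)+(1-\rho)\delta_0$ used in [1] has $\Xi=\rho\Sigma_x$ and $\mathbb E(x^{\rm T}\Xi^{-1}x)^2\le3M^2/\rho$. It is covered for fixed $\rho>0$ and any positive definite $\Sigma_x$ of bounded norm.

### B. Failure Beyond the Sublinear Range

We prove Proposition 3. Write $M=2k$ and $x=(x',x'')$, with independent halves. Let $x'$ be uniform on the $2k$ vectors $\pm\sqrt k\,e_j$, where $e_j$ are the coordinate vectors of $\mathbb R^k$. Let $x''\sim\mathcal N(0,\mathbf I)$. For $0<\lambda\le1$, define
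$$
f_j(z',z'')=\lambda\cos z_j'\,\sin z_j''\quad(j\le k),\qquad f_j=0\quad(j>k).
$$
Assumption 1 holds with $K=2$. Put $c_\pm=(1\pm e^{-2})/2$.

Take $D=\mathbf I$ in (9). Since $\psi(S)\le\frac12\operatorname{Tr}S$ and $\Psi(\mathbf I)\le\frac12\mathbb E|f(z)|^2$,
$$
\frac{\mathcal I_{\rm RS}(0)}M\le\frac{\alpha\lambda^2}4\,c_-c_+. \tag{35}
$$

Given $(X',H)$, the columns of $X''$ pass through independent channels. Let $b\in\mathbb R^N$ be the first column of $X''$, and put $\varphi_\ell(b)=\cos(z'_{\ell1})\sin(h_\ell^{\rm T}b)$. With $w\sim\mathcal N(0,\mathbf I)$ in $\mathbb R^L$,
$$
I(X;Y|H)\ge k\,I(b;\lambda\varphi(b)+w\,|\,X',H).
$$
For fixed $(X',H)$, this information equals $\frac{\lambda^2}2\mathbb E|\varphi(b)|^2$ minus the relative entropy of the output with respect to $\mathcal N(0,\mathbf I)$. Let $b'$ be an independent copy of $b$. By the chi-square bound, that relative entropy is at most
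$$
\log\mathbb E\exp\big(\lambda^2\langle\varphi(b),\varphi(b')\rangle\big)\le\tfrac12\lambda^4L\|H\|^2 .
$$
The last step is Gaussian concentration [21]: for fixed $b'$, the inner product is a centered $\sqrt L\|H\|$-Lipschitz function of $b$.

Given $X'$, the variable $z'_{\ell1}$ is $\mathcal N(0,k\tau/N)$, where $\tau\sim\mathrm{Bin}(N,1/k)$ counts the nonzero entries in the first column of $X'$. Thus
$$
\mathbb E\cos^2z'_{\ell1}=\frac{1+\mathbb E\,e^{-2k\tau/N}}2\ \longrightarrow\ c_\beta:=\frac12\Big(1+e^{-2(1-e^{-\beta})/\beta}\Big),
$$
with $c_\infty=1$. We have $c_\beta>c_+$ for every $\beta>0$. Since $|h_\ell|\to1$ in probability, $\mathbb E|\varphi(b)|^2/L\to c_-c_\beta$. Also, $\mathbb E\|H\|^2\le C(1+\alpha)$. Together with (35), this gives
$$
\liminf\frac{\mathcal I(0)-\mathcal I_{\rm RS}(0)}M\ge\frac{\alpha_0\lambda^2}4\Big[c_-(c_\beta-c_+)-C(1+\alpha_0)\lambda^2\Big].
$$
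The right side is positive for small fixed $\lambda$. ∎

## VII. Conclusion

For real Gaussian measurements, row priors with a fourth moment bound, and noisy Lipschitz row-wise channels, the mutual information formula of Zou and Yang is exact to leading order at bounded $L/N$ whenever $M=o(N)$. In the same range it determines the MMSE matrix, on average over weak side information, and it extends to noisy scalar quantization. Once $M$ is proportional to $N$, a row of $HX$ need no longer be close to the Gaussian vector that the formula assumes. A nonlinear channel can detect the difference, so the range is sharp for this class.

## Appendix A: Proof of Lemma 1

All information quantities here are conditional on $\mathcal F$. For $v>0$, split $w=w_1+w_2$ into independent Gaussian vectors with variances $1/(1+v)$ and $v/(1+v)$ per entry. Data processing and independence of the two noises give
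$$
I(p;p+w)\le I(q;q+w_1)+I(p-q;p-q+w_2).
$$
Since $\mathcal H(q+w_1)\le\mathcal H(q+w)$, the first term is at most $I(q;q+w)+kv/2$. The second is at most $r^2(1+v)/(2v)$. Choose $v=r/\sqrt k$, and then exchange $p$ and $q$. ∎

## Appendix B: Proof of Lemma 2

Let $p_D(y|m)$ be the density of $y$ given $m$. By the assumptions on $f$, it has a Gaussian upper bound in $y$. Its logarithm, and its $m$-derivatives divided by $p_D$, grow at most polynomially in $y$. These bounds are uniform in $(m,D)$, which justifies the differentiations below and gives continuity in $D$.

Put $\Delta=D'-D$ and $D_v=D+v\Delta$. The density $p=p_{D_v}$ satisfies $\partial_vp=\frac12\operatorname{Tr}(\Delta\nabla_m^2p)$, while the covariance of $m$ has derivative $-\Delta$. Therefore
$$
\frac d{dv}\mathcal H(y|m)=\mathbb E_m\int\Big(\partial_v-\tfrac12\operatorname{Tr}(\Delta\nabla_m^2)\Big)(-p\log p)\,dy=\frac12\mathbb E_m\int\frac{\nabla_mp^{\rm T}\Delta\,\nabla_mp}p\,dy.
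$$
This is (15) with $\Gamma(D)=\mathbb E\,s_Ds_D^{\rm T}$, where
$$
s_D=\nabla_m\log p_D(y|m)=\mathbb E\big[\nabla_zf(z,a)^{\rm T}w\,\big|\,m,y\big].
$$
By conditional Jensen, $\Gamma(D)\preceq\mathbb E\,\nabla_zf^{\rm T}\nabla_zf\preceq K\mathbf I$.

If $D'\preceq D$, construct $m$, $m'$ and $z$ by successive independent Gaussian increments with covariances $\mathbf I-D$, $D-D'$ and $D'$. Then $s_D=\mathbb E[s_{D'}|m,y]$, so $\Gamma(D)\preceq\Gamma(D')$. ∎

## Appendix C: Proof of Lemma 3

We use two facts from filtering theory [22, Ch. 7]. The innovation $\bar B_t=V_t-\int_0^t\hat X_s\,ds$ is an $\mathcal F_t$-Brownian motion. Given $\mathsf O$, the density of $(V_s)_{s\le t}$ with respect to Wiener measure is
$$
\exp\Big(\int_0^t\langle\hat X_s,dV_s\rangle-\frac12\int_0^t\|\hat X_s\|_F^2\,ds\Big).
$$

(a) We have $\xi_t\,dt=d\bar B_t-dB_t$. The process $A$ is adapted to $\mathcal F_t$, and hence also to $\sigma(\Theta,B_s:s\le t)$. By the Itô isometry, each of $\int A^{\rm T}d\bar B$ and $\int A^{\rm T}dB$ has mean square Frobenius norm $M\int\mathbb E\|A_t\|_F^2\,dt$. The claim follows.

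(b) Let $\lambda_t$ be the logarithm of $d\mathbb P/d\mathbb P'$ restricted to $\mathcal F_t$, and put $\mathcal A_t=\int_0^t\|\Delta_s\|_F^2\,ds$. Applying the density formula under both laws gives
$$
\lambda_t-\lambda_0=\int_0^t\langle\Delta_s,d\bar B_s\rangle+\frac{\mathcal A_t}2.
$$
Let $\tau$ be the first time at which $\mathcal A_t$ reaches a level $k$, or $\tau=1$ if it does not. We have $\mathbb E\,e^{-\lambda_0}=1$ and $\mathbb E\,e^{\lambda_\tau-\imath}=\mathbb E'e^{\lambda_\tau}=1$. Hence $(-\lambda_0)_+$ and $(\lambda_\tau-\imath)_+$ have second moments at most $2$. Moreover,
$$
\frac{\mathcal A_\tau}2\le\imath_++(\lambda_\tau-\imath)_++(-\lambda_0)_++\Big|\int_0^\tau\langle\Delta_s,d\bar B_s\rangle\Big|.
$$
Taking $L^2$ norms gives
$$
\tfrac12\|\mathcal A_\tau\|_{L^2}\le\|\imath_+\|_{L^2}+2\sqrt2+\|\mathcal A_\tau\|_{L^2}^{1/2}.
$$
Thus $\|\mathcal A_\tau\|_{L^2}\le C(1+\|\imath_+\|_{L^2})$. Let $k\to\infty$. ∎
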